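\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\allowdisplaybreaks

\title{Non-stationary Stochastic Optimization under $L_{p,q}$-Variation\\ across the Smoothness Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential stochastic optimization of $T$ convex functions on a $d$-dimensional domain when their $L_{p,q}$-variation is at most $V_T$. \citet{chen} found the minimax regret, up to logarithms, for smooth and strongly convex functions with interior minimizers. We remove the interior assumption and, for gradient feedback, the logarithms. We then extend the theorem to H\"older smoothness $\alpha$, their case being $\alpha=2$. The upper and lower bounds match for all $p,q,d$ when $\alpha\ge3/2$ with gradient feedback, and when $\alpha\ge1$ with function value feedback. The threshold $3/2$ cannot be lowered. Below it, when $p$ and $d$ are large and proportional and $2d/(\alpha p)$ stays away from the integers, we show that the minimax regret is $TV_T^{1/\kappa}$ up to logarithms, where
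\[
\kappa=2+\frac{k}{2p}+\frac{d-k}{\alpha p},\qquad k=\Big\lceil 2+\frac{2d}{\alpha p}\Big\rceil .
\]
This includes strongly convex functions that are only Lipschitz. The proofs use an affinity lemma for convex sets of any dimension, a policy that compares function values with slowly changing local averages, and a lower bound whose minimizer follows a space-filling curve.
\end{abstract}

\section{Introduction}

In non-stationary stochastic optimization, a decision maker faces unknown convex costs $f_1,\dots,f_T$ on a convex body $\X\subset\mathbb R^d$. In round $t$ she chooses $x_t$ and observes either the gradient or the value of $f_t$ at $x_t$, with noise. Her regret is $\E\sum_t[f_t(x_t)-\min_\X f_t]$.

\citet{besbes} analyzed this problem under a budget on the uniform distances between consecutive costs. To charge less for changes that affect a small part of the domain, \citet{chen} introduced the measure
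\[
\mathrm{Var}_{p,q}(f)=\Big(\frac1T\sum_{t<T}\|f_{t+1}-f_t\|_p^q\Big)^{1/q},
\qquad \|\psi\|_p^p=\frac1{\vol(\X)}\int_\X|\psi|^p .
\]
Their main theorem concerns strongly convex costs with Lipschitz gradients and interior minimizers. When $\mathrm{Var}_{p,q}(f)\le V_T$, it gives the rates $TV_T^{2p/(4p+d)}$ for gradient feedback and $TV_T^{2p/(6p+d)}$ for value feedback.

Smoothness matters for finite $p$ because it limits how small a region can carry a change of a given height. This paper studies how the optimal regret depends on it.

\subsection{A motivating example}

Consider a retailer who prices $d$ products subject to price floors. If most floors bind, the optimal prices lie on a low-dimensional face of $\X$. The nearly optimal prices then form a set that is long in a few directions and very thin in the rest. A near-kink in revenue, such as one caused by a capacity limit, has the same effect. A change in demand confined to a neighborhood of this set has very small $L_p$ norm, yet it can move the optimum. Smoothness together with an interior minimizer excludes both situations.

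\subsection{Results and techniques}

\paragraph{Main result (informal).} \emph{For strongly convex costs of H\"older smoothness $\alpha$, and $V_T$ not too small, the minimax regret is $TV_T^{1/\kappa}$ up to logarithms. Let $\mu=\frac{\alpha+d/p}{2(\alpha-1)}$.}
\begin{itemize}
\item \emph{With gradient feedback, $\kappa=2+\frac1{2p}+\frac{d-1}{\alpha p}$ for $3/2\le\alpha\le2$, and $\kappa=1+\mu$ for $\alpha\ge2$.}
\item \emph{With value feedback, $\kappa=3+\frac d{\alpha p}$ for $1\le\alpha\le2$, and $\kappa=2+\mu$ for $\alpha\ge2$.}
\item \emph{With gradient feedback and $1\le\alpha<3/2$, in the range of $(p,d)$ given in Theorem~\ref{thm:rough}, $\kappa=2+\frac k{2p}+\frac{d-k}{\alpha p}$ with $k=\lceil2+\frac{2d}{\alpha p}\rceil$.}
\end{itemize}

Without strong convexity we obtain matching bounds for value feedback at every $\alpha\ge1$, and for gradient feedback at every $\alpha\ge3$. The main steps are the following.
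\begin{enumerate}
\item We bound the mean difference of two costs over a $k$-dimensional convex set by their $L_p$ distance. For $k=1$ this yields a short path of nearly optimal points, which gradient descent can follow.
\item A change of height $h$ can be confined to a tube of width $r=h^{1/\alpha}$. A query on the side of the tube then gains information $h^2/r^2$ for regret at most of order $r$. Such queries are profitable exactly when $\alpha<3/2$. We turn them into a policy that compares nearly optimal points with averages of the cost over larger neighborhoods. These averages change slowly, so their values can be learned once and reused.
\item The adversary can answer by moving the minimizer to places where nothing has been learned. We show that a space-filling curve in $k$ dimensions makes this affordable. The policy and the construction meet at the same integer $k$.
\end{enumerate}

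\subsection{Related work}

\paragraph{$L_{p,q}$-variation.} The closest work is \citet{chen}. The model is theirs, as are the ideas of proving affinity lemmas by local integration and lower bounds by localized perturbations. For general convex costs with gradient feedback they proved the upper bound $TV_T^{p/(3p+d)}$. They left open its tightness, and the case of value feedback. \citet{sahu} use an $L_{p,q}$ budget on gradients to study momentum methods, which is a different constraint.

\paragraph{Uniform variation.} For $p=\infty$, \citet{zhang} derive dynamic regret bounds from strongly adaptive methods, and \citet{wang} adapts to an unknown budget with value feedback. \citet{liu} obtain switching and dynamic regret for general convex bandits with optimal dependence on the horizon and the budget. Our upper bounds for value feedback use their algorithm as a black box. \citet{baby} showed that squared losses admit the faster rate $TV_T^{2/3}$.

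\paragraph{Online convex optimization.} We use the path-length analysis of gradient descent due to \citet{zinkevich}. Our aggregation rule is exponential weighting with a quadratic surrogate, an idea taken from \citet{metagrad} and \citet{maler}.

\subsection{Notation}

We write $|x|$ for the Euclidean norm and $B(x,r)$ for a closed ball. Let $\Delta_f=f-\min_\X f$ and $\Delta_t=\Delta_{f_t}$, and let $x_f^*$ and $x_t^*$ be minimizers of $f$ and $f_t$. For a $k$-dimensional compact convex set $E$, $|E|$ is its $k$-dimensional volume, equal to $1$ if $k=0$, and $\av{\psi}{E}$ is the mean of $\psi$ over $E$. The variable $U$ is uniform on $\X$. Constants $c,C>0$ may depend on every parameter except $T$ and $V_T$, and $\tO$ also hides powers of $\log T$.

Section~\ref{sec:form} gives the model and Section~\ref{sec:main} the theorems and policies. Section~\ref{sec:proof} proves the first upper bound, and Section~\ref{sec:conc} lists open questions. The other proofs are in the appendices.

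\section{Problem formulation}\label{sec:form}

Let $\X\subset\mathbb R^d$ be compact and convex with non-empty interior. Fix $T\ge2$, $1\le p<\infty$, $1\le q\le\infty$, $\alpha\ge1$ and $0\le V_T\le1$. The costs are convex, continuously differentiable, and fixed in advance, with $\mathrm{Var}_{p,q}(f)\le V_T$. We consider two conditions.
\begin{itemize}
\item[(H)] (\emph{H\"older smoothness}) The derivatives of $f_t$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $H$. Those of the top order are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $H$.
\item[(S)] (\emph{Strong convexity}) The function $f_t(x)-\frac M2|x|^2$ is convex, for a constant $M>0$.
\end{itemize}
We always assume (H). For $\alpha=1$ it says that $f_t$ is bounded and Lipschitz, and for $\alpha=2$ that its gradient is also Lipschitz. Minimizers may lie on the boundary. Condition (S) implies $\Delta_t(x)\ge\frac M2|x-x_t^*|^2$.

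The feedback is $\nabla f_t(x_t)+\varepsilon_t$ or $f_t(x_t)+\varepsilon_t$. Given the past and $x_t$, the noise satisfies $\E e^{\langle v,\varepsilon_t\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$, where $\sigma>0$. Policies may randomize and know the parameters, including $V_T$. We write $R^*$ for the infimum over policies of the worst-case expected regret. The upper bounds use the budget only through its consequence
\[
\textstyle\sum_{t<T}\|f_{t+1}-f_t\|_p\le TV_T .
\]

\section{Main results}\label{sec:main}

For $0\le k\le d$ put
\[
\beta_k=1+\frac{d-k}{\alpha p},\qquad
\kappa_k=1+\beta_k+\frac k{2p},
\]
and for $\alpha\ge2$ put $\mu=\frac{\alpha+d/p}{2(\alpha-1)}$. The table defines an exponent $\kappa$ and a stationary term $R_0$ in six settings.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cllllc}
\hline
Row&Costs&Feedback&$\kappa$&$R_0$&Lower bound for\\\hline
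1&(S), $\alpha\le2$&gradient&$\kappa_1=2+\frac1{2p}+\frac{d-1}{\alpha p}$&$\log T$&$\alpha\ge3/2$\\
2&(S), $\alpha\ge2$&gradient&$1+\mu$&$\log T$&all $\alpha$\\
3&(S), $\alpha\le2$&value&$3+\frac d{\alpha p}$&$\sqrt T$&all $\alpha$\\
4&(S), $\alpha\ge2$&value&$2+\mu$&$\sqrt T$&all $\alpha$\\
5&convex&gradient&$3+\frac{d-1}{\alpha p}$&$\sqrt T$&$\alpha\ge3$\\
6&convex&value&$3+\frac d{\alpha p}$&$\sqrt T$&all $\alpha$\\\hline
\end{tabular}
\end{center}

\begin{theorem}[Upper bounds]\label{thm:upper}
In every row and on every domain, $R^*=\tO(TV_T^{1/\kappa}+R_0)$. In rows 1 and 5, gradient descent has regret at most $C(TV_T^{1/\kappa}+R_0)$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\X=[0,1]^d$, and let $H$ exceed a constant depending on $\alpha,d,M$. In every row, for $\alpha$ as in the last column, $R^*\ge c(TV_T^{1/\kappa}+R_0)$.
\end{theorem}

For $\alpha<3/2$ the exponent in row 1 is in general not optimal.

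\begin{theorem}[Minimax regret below smoothness $3/2$]\label{thm:rough}
Assume (S) and gradient feedback. Let $1\le\alpha<3/2$, let $k\ge3$ be an integer, and let $0<\gamma\le1$. There is $p_0=p_0(\alpha,k,\gamma)$ such that, if
\[
p\ge p_0,\qquad k-1+\gamma\le2+\frac{2d}{\alpha p}\le k,\qquad \frac1T\le V_T\le1,
\]
then $R^*=\tO(TV_T^{1/\kappa_k})$ on every domain. For $\X$ and $H$ as in Theorem~\ref{thm:lower}, we also have $R^*\ge cTV_T^{1/\kappa_k}/\log^CT$.
\end{theorem}

\begin{remark}[Comparison with \citet{chen}]
Their assumptions imply (S) and (H) with $\alpha=2$. At this value, rows 1--4 give $1/\kappa=2p/(4p+d)$ and $2p/(6p+d)$, which are their exponents. Their upper bounds therefore hold without an interior minimizer, and the one for gradient feedback holds without its extra logarithmic factors. Row 6 settles their question on value feedback for finite $p$. Row 5 improves their convex upper bound for all $\alpha$ and is optimal for $\alpha\ge3$.
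\end{remark}

\begin{remark}[Smoothness and the curse of dimensionality]
As $\alpha\to\infty$, the rates in rows 2 and 4 tend to $TV_T^{2/3}$ and $TV_T^{2/5}$, whatever $d$ and $p$ are. In the other direction, $\kappa_k<\kappa_1$ whenever $k>1$ and $\alpha<2$. Theorem~\ref{thm:rough} thus shows that $3/2$ cannot be replaced by a smaller number in row 1.
\end{remark}

\subsection{Policies}

Online gradient descent (OGD) with step $\eta$ sets $x_{t+1}$ to the projection of $x_t-\eta\hat g_t$ onto the domain, where $\hat g_t$ is the feedback. Row 5 uses a constant step. Row 1 uses the following schedule.

\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Blocked OGD.} Let $h=V_T^{1/\kappa_1}$. Block $i=1,2,\dots$ has $n_i=\min\{2^{i+1},\lceil4/h\rceil\}$ rounds, with $4/0=\infty$. In block $i$ run OGD with step $4/(Mn_i)$, continuing from the current iterate.
\end{minipage}}\medskip

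Row 2 and Theorem~\ref{thm:rough} combine a finite set $\mathcal E$ of experts. Expert $e$ proposes $z_t^e\in\X$ using only the past.

\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Aggregation.} Fix a small constant $a>0$ and give every expert weight $1$. In round $t$, play the weighted mean $x_t$ of the proposals. Then multiply the weight of $e$ by
$\exp\big(a\langle\hat g_t,x_t-z_t^e\rangle-\tfrac{aM}4|x_t-z_t^e|^2\big)$.
\end{minipage}}\medskip

The experts for Theorem~\ref{thm:rough} are described in Appendix~\ref{app:upper}. For value feedback we use the following published result.

\begin{proposition}[\citealp{liu}, algorithm cExO, see their Table 1]\label{prop:liu}
Consider bounded, Lipschitz, convex costs fixed in advance on a convex body, with sub-Gaussian value feedback. For each $1\le S\le T$ there is a policy such that $\E\sum_t[f_t(x_t)-f_t(z_t)]=\tO(\sqrt{ST})$ for every sequence $(z_t)$ in $\X$ with at most $S$ constant pieces.
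\end{proposition}

Neither this policy nor that of Theorem~\ref{thm:rough} is claimed to be computationally efficient.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof}

We first bound the regret against experts. We then show that a small $L_p$ variation provides good comparators, and finally tune the policies.

\subsection{Regret against experts}

\begin{lemma}\label{lem:agg}
For $M$-strongly convex Lipschitz costs with sub-Gaussian subgradient feedback, Aggregation satisfies, with probability at least $1-2\delta$,
\[
\textstyle\sum_{t\le n}[f_t(x_t)-f_t(z_t^e)]\le C\log(|\mathcal E|/\delta)\qquad\text{for all $n$ and all $e\in\mathcal E$}.
\]
\end{lemma}
\begin{proof}
Let $v_t^e=x_t-z_t^e$ and $g_t=\hat g_t-\varepsilon_t$. For small $a$, the conditional mean of the multiplier is at most
\[
\exp\big(a\langle g_t,v_t^e\rangle-a^2\langle g_t,v_t^e\rangle^2\big)\le1+a\langle g_t,v_t^e\rangle .
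\]
The weighted mean of the $v_t^e$ is zero, so the total weight is a supermartingale. For each $e$, the process $\exp\sum_t(-a\langle\varepsilon_t,v_t^e\rangle-\frac{aM}4|v_t^e|^2)$ is also a supermartingale. Apply Ville's inequality to these processes, take a union bound, and add the logarithms. This gives
\[
\textstyle\sum_{t\le n}\big(\langle g_t,v_t^e\rangle-\frac M2|v_t^e|^2\big)\le\frac2a\log(|\mathcal E|/\delta).
\]
By strong convexity, each summand is at least $f_t(x_t)-f_t(z_t^e)$.
\end{proof}

\subsection{Affinity lemmas}

The first lemma is an interpolation inequality of Gagliardo--Nirenberg type.

\begin{lemma}\label{lem:interp}
Let $f,g$ satisfy (H) and put $\psi=f-g$. For $x\in\X$ and $0<r\le1$,
\begin{equation}\label{eq:point}
|\psi(x)|+\mathbf 1_{\{\alpha>1\}}\,r|\nabla\psi(x)|\le C\,\E|\psi((1-r)x+rU)|+Cr^\alpha .
\end{equation}
For every $k$-dimensional compact convex $E\subset\X$ and $0<\lambda\le1$,
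\begin{equation}\label{eq:mean}
\av{|\psi|}{E}\le C\lambda\Big(1+\frac{\|\psi\|_p}{\lambda^{\beta_k}|E|^{1/p}}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ be the Taylor polynomial of $\psi$ at $x$ of degree $\lceil\alpha\rceil-1$. It is within $Cr^\alpha$ of $\psi$ on $(1-r)x+r\X$. On polynomials of this degree, the $C^1(\X)$ and $L_1(\X)$ norms are equivalent. Applying this to $v\mapsto Q((1-r)x+rv)$ at $v=x$ gives \eqref{eq:point}.

Now take $r=\lambda^{1/\alpha}/2$, and let $Y$ be uniform on $E$ and independent of $U$. A given point lies in $(1-r)Y+r\X$ with probability at most $Cr^k/|E|$. Hence $Z=(1-r)Y+rU$ has density at most $C/(|E|r^{d-k})$, and
\[
\E|\psi(Z)|\le(\E|\psi(Z)|^p)^{1/p}\le C\|\psi\|_p(|E|r^{d-k})^{-1/p}.
\]
Averaging \eqref{eq:point} over $x\in E$ proves \eqref{eq:mean}.
\end{proof}

\begin{lemma}[Affinity]\label{lem:aff}
In the same setting, if $f,g$ are convex and $z$ is the centroid of $E$, then
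\[
\Delta_g(z)\le\av{\Delta_g}{E}\le2\av{\Delta_f}{E}+C\lambda\Big(1+\frac{\|f-g\|_p}{\lambda^{\beta_k}|E|^{1/p}}\Big).
\]
\end{lemma}
\begin{proof}
The first inequality is Jensen's. Let $E'=(E+x_g^*)/2$, and let $\delta$ be the bound \eqref{eq:mean} for $E'$, which also serves for $E$. By convexity,
\[
\min f-\delta\le\av g{E'}\le\tfrac12\big(\av gE+\min g\big).
\]
Therefore $\av gE-\min g\le2(\av gE-\min f)+2\delta\le2\av{\Delta_f}E+4\delta$.
\end{proof}

\begin{lemma}[A short path of nearly optimal points]\label{lem:path}
Let $0<\ell\le1$, and let $f_1,\dots,f_n$ satisfy $\sum_t\|f_{t+1}-f_t\|_p\le W$. There are points $z_t\in\X$ with
\[
\Delta_t(z_t)\le C\ell,\qquad \textstyle\sum_t|z_{t+1}-z_t|^{1/p}\le CW\ell^{-\beta_1}.
\]
\end{lemma}
\begin{proof}
Let $E_f$ be a longest segment in $\{\Delta_f\le\ell\}$, and let $z(f)$ be its midpoint. Put $D=|z(f)-z(g)|$. We claim that, for a constant $C'\ge1$,
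\begin{equation}\label{eq:jump}
\|f-g\|_p\le\ell^{\beta_1}D^{1/p}\quad\Longrightarrow\quad\Delta_g(z(f))\le C'\ell .
\end{equation}
This is clear if $D=0$. Otherwise let $F(s)$ and $G(s)$ be the values of $\Delta_f$ and $\Delta_g$ at $(1-s)z(f)+sz(g)$. We have $F(0)\le\ell$ and $G(1)\le\ell$. For $0\le s\le1/3$, convexity gives
\[
F(s+\tfrac23)-F(s)\ge F(\tfrac23)-\ell,\qquad G(s+\tfrac23)-G(s)\le\ell .
\]
Average over $s$, and apply \eqref{eq:mean} with $\lambda=\ell$ to the first and last thirds of the segment. This yields $F(2/3)\le C\ell$, so $\{\Delta_f\le C\ell\}$ has diameter at least $2D/3$. Contracting toward $x_f^*$ shows that $|E_f|\ge cD$. Lemma~\ref{lem:aff} with $E=E_f$ now proves \eqref{eq:jump}.

Set $z_1=z(f_1)$. Keep the current point until its gap $\Delta_t$ exceeds $C'\ell$, and then reset it to $z(f_t)$. If $s<t$ are consecutive resets, \eqref{eq:jump} gives $|z_t-z_s|^{1/p}\le\ell^{-\beta_1}\|f_t-f_s\|_p$. Summing over the resets finishes the proof.
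\end{proof}

\subsection{Completing the proof}

\paragraph{Row 1.} Write $\kappa=\kappa_1\ge2$, and set $f_t=f_T$ for $t>T$. Number the rounds of one block $1,\dots,n$. Let $W=\sum_{t\le n}\|f_{t+1}-f_t\|_p$ and $\ell=\min\{1,\frac1n+W^{1/(\kappa-1)}\}$. There are $z_1,\dots,z_{n+1}$ with
\[
\Delta_t(z_t)\le C\ell,\qquad\textstyle\sum_t|z_{t+1}-z_t|\le\Lambda:=C\sqrt\ell .
\]
For $\ell=1$ a constant sequence works. For $\ell<1$, Lemma~\ref{lem:path} gives a path of length at most $(C\ell^{\kappa-1-\beta_1})^p=C^p\sqrt\ell$.

Let $D_t=\E|x_t-z_t|^2$ and $\theta_t=|z_{t+1}-z_t|/\Lambda$, so that $\sum_t\theta_t\le1$. The projection step and strong convexity give
\[
\E|x_{t+1}-z_t|^2\le(1-\tfrac4n)D_t-\tfrac8{Mn}\E\Delta_t(x_t)+C\ell/n .
\]
Also $D_{t+1}\le(1+\theta_t)\big(\E|x_{t+1}-z_t|^2+\theta_t\Lambda^2\big)$. The partial products of the factors $1+\theta_t$ lie in $[1,e]$. Dividing by them and iterating yields
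\[
D_{n+1}\le e^{-3}D_1+C\ell,\qquad\textstyle\sum_{t\le n}\E\Delta_t(x_t)\le Cn(D_1+\ell).
\]
Let $Q_i$ be $\E|x_t-x_t^*|^2$ at the start of block $i$. Since $|z_t-x_t^*|^2\le C\ell_i$, we get $Q_{i+1}\le4e^{-3}Q_i+C\ell_i$. As $n_{i+1}\le2n_i$, it follows that $n_{i+1}Q_{i+1}\le\frac12n_iQ_i+Cn_i\ell_i$. The total regret is therefore at most
\[
C\sum_in_i\ell_i\le C\sum_i(1+W_in_i^{\kappa-1})\le C(\log T+hT).
\]

\paragraph{Row 5.} OGD with step $h$ has expected regret at most $C(hT+(1+\Lambda)/h)$ against a fixed path of length $\Lambda$. This is Theorem 2 of \citet{zinkevich}, applied to the linear losses $\langle\hat g_t,\cdot\rangle$, whose gradients have bounded second moments. Lemma~\ref{lem:path} with $\ell=h$ gives $\Lambda\le CTV_Th^{-\beta_1}$, because $\X$ is bounded. Take $h=\max\{V_T^{1/(2+\beta_1)},T^{-1/2}\}$.

\paragraph{The other rows.} Put $b=\beta_0$ in rows 3 and 6, and $b=\mu$ in rows 2 and 4. For $0<h\le1$,
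\begin{equation}\label{eq:stable}
\|f-g\|_p\le h^b\quad\Longrightarrow\quad\Delta_g(x_f^*)\le Ch .
\end{equation}
For $b=\beta_0$ this is Lemma~\ref{lem:aff} with $k=0$. For $b=\mu$, inequality \eqref{eq:point} with $r^{\alpha-1}=\sqrt h$ gives $|\nabla f-\nabla g|\le C\sqrt h$ on $\X$. Then
\[
g(x)-g(x_f^*)\ge\tfrac M2|x-x_f^*|^2-C\sqrt h\,|x-x_f^*|\ge-Ch .
\]
Start a new interval whenever the variation accumulated in the current one exceeds $h^b$. By \eqref{eq:stable}, there is a comparator with gaps at most $Ch$ and at most $S=1+TV_Th^{-b}$ pieces. With value feedback, Proposition~\ref{prop:liu} gives regret $ChT+\tO(\sqrt{ST})$, and we take $h^{2+b}=V_T$. In row 2, aggregate all sequences with at most $S$ pieces in a $1/T$-net of $\X$. Lemma~\ref{lem:agg} gives regret $C(hT+S\log T)$, and we take $h^{1+b}=V_T$. If $V_T=0$, use $S=1$. \qed

\section{Concluding remarks and open questions}\label{sec:conc}

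We have determined the optimal exponent for strongly convex costs with value feedback at all $\alpha\ge1$, and with gradient feedback at all $\alpha\ge3/2$. For gradient feedback and $\alpha<3/2$ we have determined it only in the range of Theorem~\ref{thm:rough}, whose threshold $p_0$ is large. Outside that range, Theorem~\ref{thm:upper} and Proposition~\ref{prop:curve} give bounds that need not match. We also leave open the exact exponent for general convex costs with gradient feedback and $\alpha<3$, and the existence of an efficient policy attaining Theorem~\ref{thm:rough}.

\appendix

\section{Proofs of the lower bounds}

Here $\X=[0,1]^d$ and the noise is Gaussian with variance $\sigma^2$ in each coordinate. We bound every increment $\|f_{t+1}-f_t\|_p$ by $V_T$, which covers all $q$. When (S) is required we construct $1$-strongly convex costs. Multiplying them by $M$ changes only constants.

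Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. In each dimension, fix a smooth $\varphi$ with $\varphi(v)=v_1$ for $|v|\le\frac14$ and $\varphi(v)=0$ for $|v|\ge\frac12$. Let $\epsilon>0$ be a small constant.

\subsection{From regret to testing}

We use Assouad's method \citep{tsybakov}, in a form that lets the policy gain information by paying regret.

\begin{lemma}\label{lem:test}
Let cost sequences $f^\iota$ be indexed by $\iota\in\{\pm1\}^N$, and let $\iota^e$ denote $\iota$ with bit $e$ flipped. Let $I_1,\dots,I_N$ be disjoint sets of $n$ rounds each, with $Nn\ge T/8$. Suppose that for all $\iota$ and $x$:
\begin{itemize}
\item[(i)] $\Delta_t^\iota(x)+\Delta_t^{\iota^e}(x)\ge c_0h$ for every $e$ and $t\in I_e$;
\item[(ii)] for each $t$, the Kullback--Leibler divergences between the feedback laws at $x$ under $\iota$ and $\iota^e$ sum over $e$ to at most $(h+\Delta_t^\iota(x))/(32hn)$.
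\end{itemize}
Then every policy has regret at least $\min\{1,c_0/32\}\,hT$ on some $f^\iota$.
\end{lemma}
\begin{proof}
Let $R$ be the regret averaged over $\iota$, and suppose $R\le hT$. By the chain rule, the divergence between the laws of the history under $\iota$ and $\iota^e$, averaged over $(\iota,e)$, is at most $2hT/(32hnN)\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Pairing $\iota$ with $\iota^e$ on $I_e$ and using (i) gives $R\ge c_0hnN/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $h$ be at most a small constant. We use costs $B+\epsilon a\psi$ with amplitude $a\in[-1,1]$. Write $\xi=x-(\frac12,\dots,\frac12)$. Rounding $n$ up to an integer below affects only constants.

\paragraph{Rows 1 and 5.} Let $w=\sqrt h$ in row 1 and $w=1$ in row 5. Put $z=(x_2,\dots,x_d)$, $s=\sum_{i\ge2}x_i$ and $r=h^{1/\alpha}\le w$. Define
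\[
B=h\xi_1^2/w^2+|z|^2+s+s^\alpha,\qquad\psi=h\,\varphi(\xi_1/w)\chi(s/r),\qquad n=w^2/h^2 .
\]
In a direction $v$, the second derivative of $\psi$ has size at most
\[
Chv_1^2/w^2+Chr^{-2}\big(\textstyle\sum_{i\ge2}v_i\big)^2\mathbf 1_{\{r/2\le s\le r\}} .
\]
This is at most a constant times the second derivative of $B$, because $hr^{-2}=r^{\alpha-2}$. Moreover
\[
|\nabla\psi|^2\le Ch^2/w^2+C(h^2/r^2)\mathbf 1_{\{s\ge r/2\}},
\]
and the gap $\Delta$ is at least $r/4$ where $s\ge r/2$. The conditions $\alpha\ge3/2$ in row 1 and $\alpha\ge3$ in row 5 say exactly that $hw^2\le r^3$. Hence $|\nabla\psi|^2\le C(h+\Delta)/(hn)$. Finally, $\|\psi\|_p\le Ch(wr^{d-1})^{1/p}$.

\paragraph{Rows 3 and 6.} Let $r=h^{1/\alpha}$ and
\[
B=(r^2+|\xi|^2)^{\alpha/2}+\mathbf 1_{\{\alpha\le2\}}|\xi|^2,\qquad\psi=h\varphi(\xi/r),\qquad n=h^{-2}.
\]
On $|\xi|\le r$, the Hessian of $B$ lies between two positive constant multiples of $hr^{-2}I$. Also $\psi^2\le C/n$ and $\|\psi\|_p\le Ch^{\beta_0}$.

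\paragraph{Rows 2 and 4.} Let $r^{\alpha-1}=\sqrt h$, $B=|\xi|^2$ and $\psi=r^\alpha\varphi(\xi/r)$. Take $n=1/h$ in row 2 and $n=h^{-2}$ in row 4. The Hessian of $\psi$ is bounded, $|\nabla\psi|^2\le Ch$ and $\|\psi\|_p\le Ch^\mu$. The minimizer is $\xi=-\epsilon a\sqrt h\,e_1/2$, so $\psi^2\le Ch|\xi|^2\le Ch(h+\Delta)$.

\paragraph{Assembling the sequences.} In each case $B$ and $\psi$ satisfy (H) uniformly in $h$, and $B/2+\epsilon a\psi$ is convex for small $\epsilon$. So the costs belong to the required class. Moving from the minimizer of $B$ in the first coordinate, by $c\epsilon w$, $c\epsilon r$ and $c\epsilon\sqrt h$ respectively, shows that $\min(B\pm\epsilon\psi)\le\min B-c\epsilon^2h$. The gaps of these two functions therefore sum to at least $2c\epsilon^2h$ everywhere.

Suppose $T\ge2n$. Hold the amplitude at $\iota_e$ for $n$ rounds, and move it linearly to $\iota_{e+1}$ over the next $n$ rounds. Keep it constant after the last bit. At most two bits affect any round, so Lemma~\ref{lem:test} applies for small $\epsilon$. Each increment is at most $C\|\psi\|_p/n\le Ch^\kappa$. Taking $h=cV_T^{1/\kappa}$ gives $R^*\ge cTV_T^{1/\kappa}$.

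If $T<2n$ then $hT\le CR_0$, so it remains to show $R^*\ge cR_0$. In rows 3--6, use one bit for all $T$ rounds with $h=cT^{-1/2}$. In rows 1 and 2, take $f_t(x)=|x-\theta|^2$, where $\theta$ has a prior on the cube with finite Fisher information. Each round reveals $\theta$ with Gaussian noise. The van Trees inequality \citep{tsybakov} gives $\E|x_t-\theta|^2\ge c/t$, and summing gives $c\log T$. \qed

\subsection{A space-filling construction}

\begin{proposition}\label{prop:curve}
Assume (S), gradient feedback and $1\le\alpha<3/2$, with $\X$ and $H$ as in Theorem~\ref{thm:lower}. If $1\le k\le d$, $\kappa_k\le1+k/2$ and $V_T\ge1/T$, then $R^*\ge cTV_T^{1/\kappa_k}/\log^CT$.
\end{proposition}

Under the hypotheses of Theorem~\ref{thm:rough} we have $\kappa_k\le2+\frac d{\alpha p}\le1+k/2$ and $d\ge\gamma p/2\ge k$. The proposition therefore gives the lower bound in that theorem.

\begin{proof}
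Write $x=(y,z)\in[0,1]^k\times[0,1]^{d-k}$ and $s=\sum_iz_i$. For a large integer $J$ let
\[
w=2^{-J},\quad h=w^2,\quad n=1/h,\quad a_i=2^iw,\quad r_i=J^5a_i^{2/\alpha}.
\]

\emph{The moving centers.} Divide $[0,1]^k$ into cells of side $w$, listed in Hilbert order. In this order consecutive cells are adjacent, and the cells of each dyadic cube are consecutive. A marker $y_0(t)$ rests for $n$ rounds at each cell center, and takes $n$ rounds to move linearly to the next one. After this forward sweep it retraces its route. The cycle repeats for all $t\in\mathbb Z$, with one starting at $t=1$. Then
\[
|y_0(t)-y_0(t')|\le Ca_i\quad\text{whenever }|t-t'|\le2^{ki}n .
\]
For $0<i<J$, let $y_i(t)$ be the mean of $y_0$ over the last $2^{ki}n$ rounds. Let $y_J$ be the center of the cube. For all $i$,
\begin{equation}\label{eq:speed}
|y_i(t)-y_0(t)|\le Ca_i,\qquad|y_i(t+1)-y_i(t)|\le Ca_i/(2^{ki}n).
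\end{equation}

\emph{The costs.} Give each pair (cycle, cell) a bit. The amplitude $A_v(t)$ of the cell with center $v$ equals its bit during the forward sweep. During the return sweep it moves linearly to the bit of the next cycle. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=(s+r_0)^{\alpha-2}/J$. Suppressing $t$ on the right, set
\begin{align*}
f_t&=|y-y_J|^2+|z|^2+\Phi(s)+\sum_{i=0}^{J-1}\Gamma_i+\epsilon h\sum_vA_v\,\varphi\Big(\frac{y-v}w\Big),\\
\Gamma_i&=\chi\Big(\frac{|y-y_i|}{J^2a_i}\Big)\chi\Big(\frac s{r_i}\Big)\big(|y-y_i|^2-|y-y_{i+1}|^2\big).
\end{align*}

\emph{Regularity.} The last factor of $\Gamma_i$ is affine. Its slope is at most $Ca_i$, and its size on the support of $\Gamma_i$ is at most $CJ^2a_i^2$. Consider a direction with $y$-component $\dot y$ along which $s$ changes at rate $\dot s$. On that support, the second derivative of $\Gamma_i$ has size at most
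\[
C\big(J^{-2}|\dot y|^2+J^2a_i^2r_i^{-2}\dot s^2\big)\le CJ^{-2}\big(|\dot y|^2+\Phi''(s)\dot s^2\big).
\]
Here we used $a_i^2=J^{-5\alpha}r_i^\alpha$ and $s+r_0\le2r_i$. The bumps have disjoint supports and Hessians of size at most $C\epsilon$. Summing over $i$ shows that $f_t$ is $1$-strongly convex for large $J$.

With $\varrho_i=\min\{J^2a_i,r_i\}$, the derivatives of $\Gamma_i$ of order $m=1,2$ are at most $CJ^2a_i^2\varrho_i^{-m}$. Hence $|\nabla\Gamma_i|\le C(a_i+J^{-3})$. For $\alpha>1$, the $(\alpha-1)$-H\"older constant of $\nabla\Gamma_i$ is at most $CJ^2a_i^2\varrho_i^{-\alpha}\le C(\sqrt{a_i}+J^{-3})$. Also $|\Gamma_i|\le Ca_i$ on $\X$. These three bounds have bounded sums over $i$, and $\Phi$ satisfies (H) uniformly in $J$. So (H) holds.

\emph{Variation.} By \eqref{eq:speed}, in one round $\Gamma_i$ changes by at most $CJ^2a_i^2/(2^{ki}n)$, on a set of volume at most $C(J^2a_i)^kr_i^{d-k}$. The $L_p$ norm of this change is at most
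\[
J^C(4^ih)^{\kappa_k-1}2^{-ki}h\le J^Ch^{\kappa_k},
\]
because $\kappa_k-1\le k/2$. The bumps change by at most $Ch/(2^{kJ}n)\le Ch^{\kappa_k}$. Every increment is thus at most $J^Ch^{\kappa_k}$. Choose the smallest sufficiently large $J$ for which this is at most $V_T$. Then $h\ge cV_T^{1/\kappa_k}/\log^CT$.

\emph{Testing.} While the marker rests at $v$, all cutoffs equal $1$ on the set where $|y-v|\le w/4$ and $s\le r_0/2$. The sum telescopes there, and
\[
f_t=|y-v|^2+|z|^2+\Phi(s)+\epsilon wA_v\langle e_1,y-v\rangle .
\]
The minimizer is therefore $(v-\epsilon wA_ve_1/2,\,0)$. In a forward sweep, flipping the bit moves it by $\epsilon\sqrt h$, so strong convexity gives condition (i) of Lemma~\ref{lem:test}. At any $(t,x)$, at most two bits affect the gradient, each by at most $C\epsilon\sqrt h$. This gives (ii).

Let the sets $I_e$ be the forward rests contained in $[1,T]$, and fix all other bits. If $T\ge2n$, the lemma yields $R^*\ge chT$. Otherwise $hT\le2$, and the bound $R^*\ge c\log T$ suffices.
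\end{proof}

\section{Proof of the upper bound in Theorem \ref{thm:rough}}\label{app:upper}

The policy runs Aggregation together with several \emph{explorers}, which collect data for the experts. The idea is as follows. If the nearly optimal set is long in $k$ directions, it moves slowly and a constant expert suffices. If it is long in only $j<k$ directions, it stays for a long time near a $j$-plane that can be covered by few cells. An explorer compares the cost in each cell with a local average that hardly changes, and an expert supplies the values of these averages.

Write $\kappa=\kappa_k$ and $\beta=\beta_k$, and set
\begin{gather*}
\epsilon=\frac\gamma{4k},\qquad L=2k+2,\qquad D=\frac{4(L+2)}\epsilon,\qquad\zeta=\frac12\Big(\frac1\alpha+\frac23\Big),\\
c_*=\min\Big\{\frac{3\zeta-2}{2L},\frac{(1/\alpha-\zeta)\gamma}{4k}\Big\},\qquad
p_0=\frac{4k}\epsilon\Big(L+2+\frac{D^k}{c_*}\Big).
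\end{gather*}
Since $\alpha<3/2$, we have $2/3<\zeta<1/\alpha$ and $0<c_*\le1/(4L)$. The hypotheses imply
\begin{equation}\label{eq:arith}
d/p\ge\gamma/2,\qquad d\ge k,\qquad\kappa\ge\max\{2,\beta_0\},\qquad\beta\ge(k-1)/2+k\epsilon .
\end{equation}
``With high probability'' means with probability at least $1-T^{-10}$. We use at most $\tO(T^2)$ such events, so their failure adds $\tO(1)$ to the expected regret.

\subsection{Two reductions}

\paragraph{Several queries per round.} We may allow $P=\tO(1)$ simultaneous queries per round, paying the gap at each. To simulate this, group the rounds in sets of $P$. Pad the list of queries with copies of the first one, and assign queries to rounds by a uniform random permutation. Each answer is then an unbiased sub-Gaussian estimate of the gradient of the group's mean cost. We will not need independence between the answers.

The mean costs satisfy (H) and (S), and their total variation is at most $TV_T$. Replacing the individual minima by the minima of the means costs at most
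\[
P\textstyle\sum_t\|f_{t+1}-f_t\|_\infty\le CPTV_T^{1/\beta_0}\le CPTV_T^{1/\kappa},
\]
by \eqref{eq:mean} for a single point and $\lambda=V_T^{1/\beta_0}$. An incomplete last group costs $\tO(1)$.

We may also lengthen the horizon by repeating the last cost. Since $TV_T\ge1$, it now suffices to prove regret $\tO(hT)$ in the new model, when $T$ and $1/h$ are powers of two, $T^{-1/2}\le h\le1$, and the total variation is at most $Th^\kappa$. The first query of each round is the point $x_t$ chosen by Aggregation.

\paragraph{Limiting the cost of exploration.} To \emph{compare} $y$ with $y'$, query a uniform point of the segment $[y,y']$ and take the inner product of the answer with $y-y'$. The outcome has mean $f_t(y)-f_t(y')$ and is sub-Gaussian about this mean with parameter $C|y-y'|^2$. The query costs at most $\Delta_t(y)+\Delta_t(y')$.

A \emph{thread} is a sequence of points $y_t$ chosen in some of the rounds, before the feedback of those rounds. To \emph{monitor} it, compare each $y_t$ with $x_t$, and stop the thread when the sum of the outcomes exceeds $b=C_b\log^2T$. Here $C_b$ is a large constant.

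\begin{lemma}\label{lem:monitor}
With high probability, a monitored thread satisfies $\sum\Delta_t(y_t)\le2b+C\log T+3\sum\Delta_t(x_t)$, where both sums run over its rounds. It is not stopped as long as $\sum\Delta_t(y_t)\le b/2-C\log T$.
\end{lemma}
\begin{proof}
By (S), $|y_t-x_t|^2\le C(\Delta_t(y_t)+\Delta_t(x_t))$. Ville's inequality shows that, at all times, the sum of the outcomes differs from $\sum(\Delta_t(y_t)-\Delta_t(x_t))$ by at most $\frac12\sum(\Delta_t(y_t)+\Delta_t(x_t))+C\log T$. This gives the second claim. Applying it just before the thread's last round gives the first.
\end{proof}

\subsection{Explorers and experts}

Divide time into \emph{blocks} of $1/h$ rounds. Let $u_0=C\log T$ with $C$ large, and let $u_i=u_0^{D^i}$. There is one explorer for each triple $(m,j,u)$ such that
\[
m\in\{1,2,4,\dots\},\quad\ell:=mh\le1,\quad0\le j<k,\quad u\in\{u_0,u_1,\dots\},\quad u\le\ell^{-c_*}.
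\]
There are $\tO(1)$ explorers. Each acts only in the first of every $m$ rounds. We call these rounds its \emph{steps}, so a block has $1/\ell$ steps. Its parameters are
\[
\lambda=u\ell,\qquad w=\sqrt\ell\,u^{-\epsilon},\qquad\rho=\sqrt\ell\,u^{-L},\qquad r=\ell^\zeta .
\]
Let $N$ be the least power of two that is at least $u^{j(1/2+\epsilon)}$, so that $N\le u^k\le1/h$. Let $\tau$ be the largest power of two that is at most $u^{-L}/\ell$. Time is divided into \emph{windows} of $N$ blocks, and blocks into \emph{periods} of $\tau$ steps. Put $\varpi=1/(C_YuN)$, with the constant $C_Y$ defined below. We have
\begin{equation}\label{eq:params}
\lambda\le r\le\rho,\qquad r^3/\ell\le\rho^2,\qquad\rho\sqrt\tau/\varpi\le C\ell\tau,\qquad N\ell^{\kappa-1}r^{-d/p}\le\ell .
\end{equation}
The first two statements follow from $u\le\ell^{-c_*}$, and the third from $L=2k+2$. For the last, \eqref{eq:arith} gives $\kappa-2-\zeta d/p\ge(1/\alpha-\zeta)\gamma/2-k/p\ge kc_*$.

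In each window the explorer starts afresh and carries out three stages.

\paragraph{Stage 1: finding a plane.} A \emph{run} with a known convex penalty $\phi$ applies a separate copy of Aggregation to $f_t+\phi$. Its experts are the constant points of a $1/T$-net. It lasts $\lceil C\log T/\lambda\rceil$ steps and returns the mean of its iterates.

Let $v_0$ be the output for $\phi=0$. For $i=1,\dots,d$, choose a unit vector $\xi_i$ orthogonal to $v_1-v_0,\dots,v_{i-1}-v_0$. For each sign and each dyadic $\omega\in[c\lambda,\mathrm{diam}\,\X]$, make a run with
\[
\phi(x)=2(C_K+1)\lambda\,\big(1\mp\langle\xi_i,x-v_0\rangle/\omega\big)_+ .
\]
The constant $C_K$ is fixed in Section~\ref{sec:geom}. Let $v_i$ be the output $v$ that maximizes $|\langle\xi_i,v-v_0\rangle|$. This greedy simplex follows an idea of \citet{betke}.

Let $S$ be the convex hull of $v_0,\dots,v_d$, and let $\bar v$ be their mean. Let $\Pi$ be a $j$-plane through $\bar v$ that minimizes the largest distance to a point of $S$. The \emph{cells} are the points $y$ of a cubic lattice in $\Pi$, with origin $\bar v$ and spacing $w$, such that $|y-\bar v|\le C\sqrt\lambda$ and $B(y,\rho)$ meets $\X$. There are at most $C_YN$ cells, which defines $C_Y$.

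\paragraph{Stage 2: local descent.} From the next period on, each step \emph{serves} at most one randomly chosen cell, each cell having probability $\varpi$. Cell $y$ runs OGD on $\X\cap B(y,\rho)$ with step $\rho\varpi/\sqrt\tau$, restarted in each period. Its iterates are $x_{y,t}$. When the cell is served, it queries $x_{y,t}$ and uses the answer divided by $\varpi$ as its gradient. Otherwise it uses zero.

Let $\bar x_y$ be its mean iterate in the first period. Its \emph{anchor} is
\[
a_y=(1-u^{-L-1})\bar x_y+u^{-L-1}\bar v .
\]
Since $u_0$ is large, $|a_y-x_{y,t}|\le3\rho$.

\paragraph{Stage 3: readings.} Local descent continues in the later periods. In addition, a served cell compares $x_{y,t}$ with $a_y$, with outcome $Z$. With probability $\ell/r$ it also compares $a_y$ with $(1-r)a_y+rU$, with outcome $Z'$. Otherwise $Z'=0$. The \emph{reading} is $R_t(y)=(Z+rZ'/\ell)/\varpi$ if $y$ is served, and $0$ if not. Put $F_t(a)=\E f_t((1-r)a+rU)$. Conditionally on the past,
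\begin{equation}\label{eq:reading}
\E R_t(y)=f_t(x_{y,t})-F_t(a_y),\qquad\E R_t(y)^2\le C(\rho^2+r^3/\ell)/\varpi\le C\rho^2/\varpi .
\end{equation}

\paragraph{Cost of exploration.} The queries of Stage 1 form one monitored thread. If it is stopped, the explorer abandons the window. Each cell has two monitored threads, consisting of its iterate and of its anchor at the steps where it is served. If either is stopped, the cell makes no more queries.

An explorer thus has $O(N)$ threads per window, and $O(hT)$ in total. It makes at most five queries per step. Each costs at most the sum of the gaps at $x_t$ and at that step's monitored points. The second comparison of Stage 3 costs an extra $Cr$, which is at most $C\ell$ per step in expectation, or $Ch$ per round. By Lemma~\ref{lem:monitor}, the total expected regret is
\begin{equation}\label{eq:total}
\tO\Big(hT+\E\sum_t\Delta_t(x_t)\Big).
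\end{equation}

\paragraph{The experts.} For each block, an expert names a point of a $1/T$-net and at most one explorer. For each explorer and window, it also specifies a table $G$. The table assigns to each of the $C_YN$ cell indices either a multiple of $\ell$ in $[0,C]$ or the mark ``omit''. Hence
\begin{equation}\label{eq:count}
\log|\mathcal E|=\tO(hT).
\end{equation}
While the named explorer is in Stage 3, the expert keeps a probability vector $\pi_t$ on the cells that are not omitted. It updates $\pi_t$ by OGD on the simplex, with loss vectors $R_t+G$ and step $\varpi/(\rho\sqrt\tau)$, restarting in each period. It proposes $\sum_y\pi_t(y)x_{y,t}$ from step $t$ until the next step. At all other times, and whenever data it needs are missing, it proposes its net point.

\subsection{Choosing an explorer for each block}

For a block $\mathcal B$, let $m(\mathcal B)\ge1$ be the least power of two such that every dyadic interval $I\supseteq\mathcal B$ satisfies
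\[
\textstyle\sum_{t\in I}\|f_{t+1}-f_t\|_p\le m(\mathcal B)|I|h^\kappa ,
\]
where $f_{T+1}=f_T$. Summing separately over the intervals of each length gives $\sum_{\mathcal B}m(\mathcal B)\le ChT\log T$.

We will find an expert whose expected sum of gaps on every block $\mathcal B$ is $\tO(m(\mathcal B))$. Its tables will depend on the explorers' data. This is allowed because Lemma~\ref{lem:agg} holds for all experts at once. Together with \eqref{eq:total} and \eqref{eq:count}, this will prove the theorem.

Fix a block, and let $m=m(\mathcal B)$ and $\ell=mh$. If $\ell>1$, every expert has the required bound, so assume $\ell\le1$. The variation in the block is at most $mh^{\kappa-1}\le\ell^{\kappa-1}$. In a surrounding window of $N$ blocks it is at most $N\ell^{\kappa-1}$.

Let $f$ be the first cost of the block. By John's theorem, $\{\Delta_f\le\ell\}$ contains an ellipsoid $\mathcal J$ and lies in its dilation by the factor $d$. Let $o$ be the center of $\mathcal J$, and write its semi-axes as $\sqrt\ell/\theta_i$, with $\theta_1\le\dots\le\theta_d$. Since $f$ is Lipschitz, the sublevel set contains a ball of radius $c\ell$, so $\theta_d\le C\ell^{-1/2}$. Let $E_0$ be the section of $\mathcal J$ spanned by its $k$ longest axes.

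Suppose first that $\theta_k\le u_0^{D^k/c_*}$. Lemma~\ref{lem:aff} with $E=E_0$ and $\lambda=\ell$ gives $\Delta_t(o)\le C\ell(1+\theta_k^{k/p})=\tO(\ell)$ throughout the block. A net point near $o$, with no explorer, then has the required bound.

Otherwise $\theta_k>u_0$, and $\theta_k^2\le C/\ell$ implies $\theta_k\le1/\ell$. Consider the $k$ largest $u_i$ that do not exceed $\theta_k^{c_*}$. The $k$ intervals $(u_i^{\epsilon/4},u_i^{L+2}]$ are disjoint and lie below $\theta_k$. One of them contains none of $\theta_1,\dots,\theta_{k-1}$. We obtain an explorer $(m,j,u)$ with
\begin{equation}\label{eq:gap}
\theta_j\le u^{\epsilon/4}\ \ (\text{if }j\ge1),\qquad\theta_{j+1}>u^{L+2},\qquad\theta_k\le u^{D^k/c_*}.
\end{equation}
The expert names this explorer and a net point near $o$. From now on we work in the explorer's window containing $\mathcal B$.

\subsection{Geometry of the window}\label{sec:geom}

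Call $E\subset\X$ \emph{thick} if it is a homothetic copy of $E_0$ with ratio at least $u^{-L-2}$. By \eqref{eq:gap} and $p\ge p_0$, a thick set satisfies $|E|^{-1/p}\le C\ell^{-k/(2p)}u^{\epsilon/4}$. Call a period of the block \emph{calm} if its variation is at most $u^{-\epsilon/4}\ell^{\kappa-1}$. At most $u^{\epsilon/4}$ periods of the block are not calm. For thick $E$, Lemma~\ref{lem:aff} gives
\begin{equation}\label{eq:three}
\av{\Delta_{t'}}E\le2\av{\Delta_t}E+
\begin{cases}
C\ell&\text{if $t,t'$ lie in one calm period},\\
Cu^{\epsilon/4}\ell&\text{if $t,t'$ lie in the block},\\
C\lambda&\text{if $t,t'$ lie in the window}.
\end{cases}
\end{equation}
The first two cases use the lemma at level $\ell$. The third uses it at level $\lambda$, together with $Nu^{\epsilon/4}\le2u^\beta$ from \eqref{eq:arith}. This is the step that needs $2+\frac{2d}{\alpha p}$ to exceed $k-1$.

Define the convex function
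\[
\Psi(x)=\sup\big\{\Delta_t((1-\vartheta)x+\vartheta o):\ t\text{ in the window},\ u^{-L-2}\le\vartheta\le1\big\}.
\]
Apply \eqref{eq:three} first to $E_0$ and then to $(1-\vartheta)x+\vartheta E_0$. For every $t$ in the window, this gives
\begin{equation}\label{eq:psi}
\Delta_t(o)\le C\lambda,\qquad\Psi(x)\le2\Delta_t(x)+C\lambda .
\end{equation}
Let $K$ be the convex set of points whose gap is at most $C_K\lambda$ throughout the window. It depends on the window but not on the block. We choose $C_K$ large compared with the constants in \eqref{eq:three} and \eqref{eq:psi}. In particular $\Delta_t(o)\le C_K\lambda/2$, so $K$ contains a ball of radius $2c\lambda$, where $c$ is the constant of Stage 1.

\begin{lemma}\label{lem:frame}
With high probability, Stage 1 is not stopped. If it finishes within the window, then $K$ lies within distance $\rho/2$ of $\Pi$ and within distance $C\sqrt\lambda$ of $\bar v$. Moreover, $\bar v=(1-\vartheta_0)v'+\vartheta_0o$ for a constant $\vartheta_0>0$ and a point $v'\in\X$ with $\Psi(v')\le C\lambda$.
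\end{lemma}
\begin{proof}
The penalties have bounded Lipschitz constants. By Lemma~\ref{lem:agg}, if the constant in the length of a run is large, its average regret against every fixed point is at most $\lambda$. So for each run, with output $v$, and each $z\in K$,
\begin{equation}\label{eq:run}
(\text{mean gap of the iterates})+\phi(v)\le(C_K+1)\lambda+\phi(z).
\end{equation}
To use this for both signs we bound the penalty as follows. Since $\Psi(v_0)\le C\lambda$ by \eqref{eq:psi} and the run with $\phi=0$, the point $z_0=(1-\vartheta)v_0+\vartheta o$ with $\vartheta=u^{-L-2}$ has gap at most $C\lambda$ throughout the window. Its penalty, however, need not be small when $\omega$ is small. For this reason the penalized runs are carried out under the following rule.

\smallskip
\emph{Rule for penalized runs.} Each run is monitored as its own thread against the fixed budget $b'=C'\log T$, and is discarded if that thread is stopped. This monitor compares the run's iterate with the current iterate $\hat x_t$ of an unpenalized run carried out at the same steps, in place of $x_t$. The point $v_i$ is selected among the runs that are not discarded. The unpenalized iterates form a second thread of Stage 1, monitored in the usual way.
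\smallskip

The unpenalized run has gaps summing to at most $C\log T$. The proof of Lemma~\ref{lem:monitor} applies with $\hat x_t$ in place of $x_t$. So every penalized run has gaps summing to at most $C\log T$, and every retained run has mean gap at most $C\lambda$. Conversely, if $\phi(z)=0$ for some $z\in K$, Lemma~\ref{lem:agg} bounds every partial sum of the run's gaps by $C\log T$, with $C$ independent of $C'$. Such a run is retained when $C'$ is large. There are $O(\log T)$ runs, so Stage 1 is not stopped when $C_b$ is large.

By \eqref{eq:psi} and convexity, $\Psi(v_i)\le C\lambda$ for all $i$. Taking $\vartheta=1/2$ and contracting further toward $o$ shows that
\[
S\subset\widehat K:=o+C(K-o).
\]
Let $e_i=\max_{z\in K}|\langle\xi_i,z-v_0\rangle|\ge2c\lambda$. For the dyadic $\omega\in(e_i/2,e_i]$ and the appropriate sign, some $z\in K$ has $\phi(z)=0$. That run is retained, and \eqref{eq:run} gives $|\langle\xi_i,v_i-v_0\rangle|\ge\omega/2\ge e_i/4$.

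The matrix $(\langle\xi_i,v_l-v_0\rangle)_{i,l}$ is triangular with non-zero diagonal, and $K$ lies in the parallelepiped $\{x:|\langle\xi_i,x-v_0\rangle|\le e_i\ \forall i\}$. Therefore
\[
\vol(K)\le\frac{2^d\prod_ie_i}{|\det(\xi_1,\dots,\xi_d)|}\le8^dd!\,\vol(S).
\]
The barycentric coordinates of a point of $\widehat K$ with respect to $S$ are, up to sign, volumes of simplices in $\widehat K$ divided by $\vol(S)$. They are thus bounded by a constant. This gives $K\subset\bar v+C(S-\bar v)$. It also gives $\bar v=(1-\vartheta_0)v'+\vartheta_0o$ with $v'\in S$, for a small constant $\vartheta_0$. Convexity then gives $\Psi(v')\le C\lambda$.

Finally, $K\subset\{\Delta_f\le C_Ku\ell\}$. Strong convexity gives $\mathrm{diam}\,\widehat K\le C\sqrt\lambda$, and convexity gives $\widehat K\subset o+Cu(\mathcal J-o)$. By \eqref{eq:gap}, $S$ lies within distance $Cu\sqrt\ell/\theta_{j+1}\le C\rho/u$ of some $j$-plane through $\bar v$, and hence of $\Pi$. The same holds for $K$ with a larger constant, and $C\rho/u\le\rho/2$.
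\end{proof}

Call a cell $y$ \emph{good} if $B(y,\rho)$ meets $K$.

\begin{lemma}\label{lem:cells}
With high probability, no thread of a good cell is stopped, and every good cell $y$ has the following properties. First, $\Delta_t(a_y)\le C\lambda$ throughout the window. Second, in each period after Stage 1,
\begin{equation}\label{eq:local}
\textstyle\sum_t[f_t(x_{y,t})-f_t(z)]\le C\ell\tau\log T\qquad\text{for all }z\in\X\cap B(y,\rho),
\end{equation}
where the sum runs over the steps of the period.
\end{lemma}
\begin{proof}
The cell's gradient estimates are unbiased and sub-Gaussian with parameter $C/\varpi^2$. The pathwise OGD bound and Azuma's inequality give regret at most $C(\rho\sqrt\tau/\varpi)\log T$ on each initial segment of a period, as long as the cell is active. The bound is uniform in $z$ because the noise term is affine in $z$. By \eqref{eq:params}, this is \eqref{eq:local}.

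Take $z\in K\cap B(y,\rho)$. Since $\ell\log T\le\lambda$, the gaps of the iterates sum to at most $C\lambda\tau$ per period, and to at most $CuN$ in the window. By the multiplicative Chernoff bound for adapted bounded variables, their sum over the served steps is at most $C\varpi uN+C\log T\le C\log T$. So the thread of iterates is not stopped.

By \eqref{eq:psi}, $\Psi(\bar x_y)\le C\lambda$. By Lemma~\ref{lem:frame}, $a_y=(1-\vartheta)x+\vartheta o$, where $\vartheta=\vartheta_0u^{-L-1}\ge u^{-L-2}$ and $x$ is a convex combination of $\bar x_y$ and $v'$. Hence $\Delta_t(a_y)\le\Psi(x)\le C\lambda$. The same counting as above shows that the anchor's thread is not stopped.
\end{proof}

\begin{lemma}\label{lem:hit}
On the event of Lemma~\ref{lem:frame}, for each period of the block there are a good cell $y$ and a point $z\in K\cap B(y,\rho)$ such that, if the period is calm, $\Delta_t(z)\le C\ell$ throughout it.
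\end{lemma}
\begin{proof}
Let $t$ be the first step of the period, and let $\vartheta=u^{-\epsilon/4}$. For $z_0\in o+\frac12(E_0-o)$, the set $E=z_0+\frac12(E_0-o)$ is thick and lies in $E_0$. By \eqref{eq:three}, $\av{\Delta_t}E\le Cu^{\epsilon/4}\ell$. The thick set $(1-\vartheta)x_t^*+\vartheta E$ therefore has mean gap at most $C\ell$ at time $t$. By \eqref{eq:three} again, its center $z=(1-\vartheta)x_t^*+\vartheta z_0$ lies in $K$, and has gap at most $C\ell$ throughout the period if it is calm.

If $j=0$, take $y=\bar v$. Otherwise, as $z_0$ varies, these centers cover a $j$-dimensional ball of radius $\frac12\sqrt\ell\,u^{-\epsilon/2}$, by \eqref{eq:gap}. This ball lies within distance $\rho/2$ of $\Pi$. Its projection onto $\Pi$ thus contains a ball of half that radius, which exceeds $\sqrt j\,w$. So one of the centers projects to a lattice point $y$, and $y$ is a good cell.
\end{proof}

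\subsection{Completing the proof}

In the table for this window, omit the cells that are not good. For a good cell, choose $G(y)$ within $\ell$ of $F_{t_1}(a_y)-\min f_{t_1}$, where $t_1$ is the first round of the window. This table does not depend on the block, and it is determined before Stage 3 begins. By Lemma~\ref{lem:cells} and \eqref{eq:params}, $G(y)\le C(\lambda+r)\le C\rho$. Throughout the window,
\[
|F_t(a_y)-F_{t_1}(a_y)|\le r^{-d/p}\|f_t-f_{t_1}\|_p\le N\ell^{\kappa-1}r^{-d/p}\le\ell .
\]
By \eqref{eq:reading}, the conditional mean of $R_t(y)+G(y)$ is therefore within $2\ell$ of $f_t(x_{y,t})-\min f_{t_1}$. The conditional second moment of the whole loss vector is at most $CN\rho^2/\varpi\le C\rho^2/\varpi^2$.

Consequently, OGD on the simplex has expected regret at most $C\rho\sqrt\tau/\varpi+4\ell\tau\le C\ell\tau$ per period against any fixed good cell, measured in the losses $f_t(x_{y,t})$. To make this precise, condition on the history at the start of Stage 3, on the event that the conclusions about the plane and the anchors hold. End all sums at the first time a thread of a good cell is stopped. By Lemmas~\ref{lem:frame} and~\ref{lem:cells}, the excluded events contribute $\tO(1)$ in total.

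Combine this with convexity, \eqref{eq:local} and Lemma~\ref{lem:hit}. In Stage 3, the expert's expected gaps sum to $\tO(\ell\tau)$ over the steps of a calm period, and to $\tO(\lambda\tau)$ over those of any other period. Before Stage 3 there are $\tO(1/\lambda+\tau)$ steps, at which the net point has gap at most $C\lambda$. Over the $1/\ell$ steps of the block, the expected sum of gaps is therefore
\[
\tO\big(1+u^{\epsilon/4}\lambda\tau\big)=\tO(1).
\]

It remains to count the rounds between steps. Let $W_t$ be the variation over the $m$ rounds that start at step $t$. For each of these rounds $t'$, Lemma~\ref{lem:aff} for a single point gives
\[
\Delta_{t'}(x)\le2\Delta_t(x)+C(\ell+W_t\ell^{1-\beta_0}).
\]
Since $\sum_tW_t\le\ell^{\kappa-1}$ and $\kappa\ge\beta_0$, the last terms sum to at most $C$ over the steps of the block. The expert's expected sum of gaps over all rounds of the block is thus $\tO(m)$, as required. \qed

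\begin{thebibliography}{99}
\bibitem[Baby and Wang(2019)]{baby} D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019.
\bibitem[Besbes et al.(2015)]{besbes} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research} 63(5):1227--1244, 2015.
\bibitem[Betke and Henk(1993)]{betke} U. Betke and M. Henk. Approximating the volume of convex bodies. \emph{Discrete \& Computational Geometry} 10:15--21, 1993.
\bibitem[Chen et al.(2019)]{chen} X. Chen, Y. Wang and Y.-X. Wang. Nonstationary stochastic optimization under $L_{p,q}$-variation measures. \emph{Operations Research} 67(6):1752--1765, 2019. arXiv:1708.03020.
\bibitem[Liu et al.(2025)]{liu} X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. \emph{NeurIPS}, 2025. arXiv:2506.02980.
\bibitem[Sahu et al.(2026)]{sahu} S. Sahu, C. J. Hogan and M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.
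\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van Erven and Koolen(2016)]{metagrad} T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem[Wang et al.(2019)]{maler} G. Wang, S. Lu and L. Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. \emph{UAI}, 2019.
\bibitem[Wang(2022)]{wang} Y. Wang. On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584, 2022.
\bibitem[Zhang et al.(2018)]{zhang} L. Zhang, T. Yang, R. Jin and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. \emph{ICML}, 2018. arXiv:1701.07570.
\bibitem[Zinkevich(2003)]{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
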